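# Learning a Score with $m$ ReLU Neurons: A Sharp Three-Fifths Law for Score Matching

Claude

*Autonomous unpublished manuscript*

**Abstract.** Score-based generative models depend on a neural estimate of the score of the data distribution. We determine how accurate this estimate can be with $n$ samples and $m$ neurons in dimension $d$. Suppose the score is the standard Gaussian score plus a two-layer ReLU network of width $m$ and weight norm at most $M\le1/2$. A parameter count suggests a squared error of order $md/n$. We prove that, over a polynomial range of widths and dimensions, the minimax squared error has order
$$M^{4/5}\,m^{1/5}\left(\frac{d\log n}{n}\right)^{3/5},$$
including the logarithm, and that score matching with weight decay attains it. The upper bound follows from an oracle inequality for every sub-Gaussian distribution with a Lipschitz score. For Gaussian data we also find the exact order of the overfitting error as a function of the weight decay. Finally, we extend the law to noised scores and identify the noise level below which estimation stops getting harder.

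## 1 Introduction

Score-based samplers [1] generate data by running the Langevin diffusion
$$dX_t=s(X_t)\,dt+\sqrt2\,dB_t,\tag{1}$$
or an annealed version of it. If $s$ is the score $s^*=\nabla\log p$, the data density $p$ is stationary. In practice $s$ is a network fitted to finitely many samples, and sampling guarantees are expressed through the error $\mathbb E_p|s-s^*|^2$.

Zhang and Pilanci [2] asked what such a network learns when both the sample and the number of neurons are limited. For univariate data they showed that two-layer ReLU score matching with weight decay is a convex program once the width is of order $n$. They solved this program for large weight decay. Their results describe the minimizer, but leave open its distance from the true score and the behavior of narrower networks. We address the following question:

<p align="center"><b>How large is the error of a score network with <i>m</i> neurons trained on <i>n</i> samples, and can any other method do better?</b></p>

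The answer is the three-fifths law displayed in the abstract. It has three consequences.

- **The parametric rate is impossible.** With only four neurons, no estimator beats $(\log n/n)^{3/5}$. This holds for strongly log-concave distributions whose densities can be learned at the parametric rate, up to a logarithm.
- **Score matching is optimal.** Its objective is discontinuous in the parameters of a ReLU network, and uniform convergence gives only $n^{-1/2}$. Its global minimizers nevertheless attain the minimax rate in $n$, $m$, $d$ and $M$ simultaneously.
- **Weight decay has an explicit optimal scale.** In the normalization of [2], the rate is attained at $\beta\asymp(mn^2d^3\log^3n/M)^{1/5}$.

## 2 Background

Hyvärinen [3] observed that $\frac12\mathbb E_p|s-s^*|^2$ differs by a constant from $\mathbb E_p[\frac12|s|^2+\operatorname{div}s]$, which can be estimated from data. Denoising score matching [4] fits the score of the data after Gaussian noise has been added.

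For regular exponential families, score matching has the parametric rate, with efficiency governed by isoperimetry [5]. For networks the difficulty is that a small error in $s$ need not give a small error in $\operatorname{div}s$, so the usual localization argument of regression fails. The Rademacher bounds of [5] give $n^{-1/2}$. Shen et al. [6] obtain $n^{-2k/(d+4k)}$ for $C^k$ scores with differentiable networks. Yakovlev, Markovich and Puchkin [7] obtain faster rates through interpolation inequalities, for smooth networks and data that already contain Gaussian noise.

Minimax rates are known for large nonparametric classes. For all sub-Gaussian distributions with Lipschitz score the rate is $n^{-2/(d+4)}$ up to logarithms [8], and Hölder densities are treated across noise levels in [9]. To our knowledge, no matching bounds were known for score networks of a given width. Appendix A discusses further work and the origins of our tools.

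Section 3 treats score matching and Section 4 treats denoising. The proofs are in the appendices.

**Notation.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the $L^2(p)$ norm, and $\gamma=N(0,I_d)$. A subscript indicates the $L^2$ norm of another measure. Throughout,
$$\ell=d\log n,$$
and $\eta\in(0,1/2)$ is fixed. In statements under Assumption 3.1, the positive constants $c,C$ depend only on $K$. Elsewhere they depend only on $\eta$, and $n$ exceeds a threshold depending only on $\eta$. No constant depends on $d$, $m$, $M$ or the noise level.

## 3 Score Matching

Section 3.1 specifies the model and Section 3.2 gives the sharp rate. Section 3.3 describes overfitting and the resulting sampler.

### 3.1 Score Matching Problem and Neural Network Architectures

Consider networks
$$s_\theta(x)=Vx+b_0+\sum_{j=1}^m a_j\,(w_j\cdot x+b_j)_+,\qquad R(\theta)=\sum_{j=1}^m|a_j||w_j|,$$
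where $a_j,w_j,b_0\in\mathbb R^d$. The skip matrix $V$ is fixed, and all other parameters are trained. Given independent samples $x_1,\dots,x_n\sim p$, the objective of [2] is
$$\sum_{i=1}^n\Big[\tfrac12|s_\theta(x_i)|^2+\operatorname{div}s_\theta(x_i)\Big]+\frac\beta2\sum_{j=1}^m\big(|a_j|^2+|w_j|^2\big).\tag{2}$$
The derivative of the ReLU at zero may be any value in $[0,1]$. Since the infimum need not be attained, a *minimizer* $\hat\theta$ means any parameter whose objective is within $1$ of it. We write $\hat s=s_{\hat\theta}$.

**Assumption 3.1.** The density $p$ is positive on $\mathbb R^d$. For some $K\ge1$, its score is $K$-Lipschitz and $\mathbb E\exp\big((w\cdot(X-\mathbb EX))^2/K^2\big)\le2$ for all unit vectors $w$.

For $0<M\le1/2$, let $\mathcal P(m,M)$ be the set of densities whose score is a width-$m$ network with $V=-I$, $R(\theta)\le M$ and $|s_\theta(0)|\le1$. These densities satisfy $\frac12I\preceq-\nabla^2\log p\preceq\frac32I$ almost everywhere. Assumption 3.1 therefore holds for them with an absolute $K$.

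Define a length scale and a rate by
$$h_*=\Big(\frac{m^2\ell}{M^2n}\Big)^{1/5},\qquad \mathcal E_*=\frac{m\ell}{nh_*^2}=M^{4/5}m^{1/5}\Big(\frac\ell n\Big)^{3/5}.$$
Call a scale $h$ *admissible* if
$$h\le n^{-\eta}\qquad\text{and}\qquad 4\le m\le\min\{n,\,h^{-(1-\eta)d}\}.$$
For fixed $m\ge4$, $d$ and $M$, the scale $h_*$ is admissible with $\eta=1/6$ for all large $n$. If $d\ge1/\eta$, it is admissible for every width $4\le m\le Mn^{-5\eta/2}\sqrt{n/\ell}$.

### 3.2 Sharp Rates

**General Data.** The first result allows multimodal data and does not require the score to be a network.

**Theorem 3.2.** *Let Assumption 3.1 hold. Fix $\delta\in(0,1)$ and a width-$m$ network $s^\circ=s_{\theta^\circ}$, and set*
$$\Lambda=\frac{mn\ell^3}{\beta^4},\qquad \Xi=\frac{\|s^\circ-s^*\|^2}{\delta}+\frac\beta nR(\theta^\circ)+\Lambda.$$
*Suppose that, for a sufficiently large constant $C_0$,*
$$C_0\,m\ell\log n\cdot\max\{\beta,n\Xi\}\le\beta^2\le n\ell.\tag{3}$$
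*With probability at least $1-\delta-n^{-2}$, objective (2) is bounded below and every minimizer satisfies*
$$\|\hat s-s^*\|^2\le C\,\Xi,\qquad R(\hat\theta)\le3R(\theta^\circ)+\frac{Cn}{\beta}\Big(\frac{\|s^\circ-s^*\|^2}{\delta}+\Lambda\Big).$$

*Proof.* See Appendix B.2. ∎

The usual Lasso argument takes $\beta\gtrsim\sqrt{n\ell}$, so that the penalty dominates all the noise in each neuron. Theorem 3.2 works below this level. The penalty absorbs only the noise within distance about $\beta^2/(n\ell)$ of each kink, and the limited width controls the rest.

**Data with a Network Score.** Balancing the last two terms of $\Xi$ gives our main result.

**Theorem 3.3.** *Suppose $h_*$ is admissible.*

*(i) Take $V=-I$ and $\beta=C_1(mn^2\ell^3/M)^{1/5}$, where $C_1$ is a sufficiently large absolute constant. For every $p\in\mathcal P(m,M)$, with probability at least $1-1/n$, every minimizer of (2) satisfies*
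$$\|\hat s-s^*\|^2\le C\,\mathcal E_*,\qquad R(\hat\theta)\le4M.$$

*(ii) For every estimator $\tilde s$, whether or not it is a network, there is $p\in\mathcal P(m,M)$ such that, with probability at least $1/2$,*
$$\|\tilde s-s^*\|^2\ge c\,\mathcal E_*.$$

*Proof.* See Appendices B.2 and B.3. ∎

To see where the exponent comes from, note that four neurons of size $\alpha$ can perturb the log-density on a slab of width $h$ and nowhere else. The score changes by $\alpha^2h^3$ in squared norm, while the distribution changes by only $\alpha^2h^5$ in Kullback–Leibler divergence. The slab has $e^{c\ell}$ possible positions, so it cannot be located if $n\alpha^2h^5\lesssim\ell$. Hiding $m/4$ slabs with $\alpha\asymp M/m$ gives $h_*$ and $\mathcal E_*$.

The restriction to shallow networks matters. For univariate Lipschitz scores of constant width and depth $O(\log n)$, no estimator beats $n^{-1/2}$ (Appendix B.4).

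### 3.3 Score Prediction and Convergence Result

**Score Prediction.** Trained networks do incur the term $\Lambda$, even when the true score needs no hidden neurons.

**Theorem 3.4.** *Let $p=\gamma$ and $V=-I$. Suppose (3) holds with $\Xi=\Lambda$, and $\beta^2/(n\ell)$ is admissible. With probability at least $1-C/\ell$, every minimizer of (2) satisfies*
$$c\,\frac{mn\ell^3}{\beta^4}\le\|\hat s-s^*\|^2\le C\,\frac{mn\ell^3}{\beta^4}.$$

*Proof.* See Appendix C.1. ∎

At a given weight decay, the error thus grows linearly in the number of spare neurons. For fixed $m\ge4$ and $d$, the theorem covers $n^{1/3+\eta}\le\beta\le n^{1/2-\eta}$ once $n$ is large.

**Convergence Result.** The learned field need not be a gradient. The bound on its weight norm still makes the sampler contractive.

**Corollary 3.5.** *Suppose $M\le1/8$. On the event in Theorem 3.3(i), the law $\mu_t$ of (1) with $s=\hat s$ satisfies*
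$$W_2(\mu_t,p)\le e^{-t/2}W_2(\mu_0,p)+C\sqrt{\mathcal E_*}\qquad\text{for all }t\ge0,$$
*where $W_2$ is the 2-Wasserstein distance.*

*Proof.* See Appendix C.2. ∎

## 4 Denoising Score Matching

Let $p_\epsilon$ be the law of $X+\epsilon Z$, where $Z\sim\gamma$ is independent of $X$, and let $s^*_\epsilon$ be its score. Denoising score matching replaces the first sum in (2) by
$$\sum_{i=1}^n\tfrac12\,\mathbb E_Z\big|s_\theta(x_i+\epsilon Z)+Z/\epsilon\big|^2.\tag{4}$$
We average over the noise, which corresponds to resampling it during training. The version in [2] uses one draw per sample. The labels have variance $\epsilon^{-2}$ per coordinate, so regression bounds diverge as $\epsilon\to0$. The following bound is uniform in $\epsilon$.

**Theorem 4.1.** *If $p_\epsilon$ satisfies Assumption 3.1, then Theorem 3.2 holds for the denoising objective, with $p_\epsilon,s^*_\epsilon$ in place of $p,s^*$.*

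*In particular, let $p\in\mathcal P(m,M)$, let $h_*$ be admissible, and let $0<\epsilon\le n^{-1/5}$. Take $V=-I/(1+\epsilon^2)$ and $\beta$ as in Theorem 3.3. With probability at least $1-2\ell^{-3/5}$, every minimizer satisfies $\|\hat s-s^*_\epsilon\|_{p_\epsilon}^2\le C\mathcal E_*$.*

*Proof.* See Appendix D.1. ∎

The next theorem shows that this rate is optimal, and that noise makes estimation easier only once it exceeds the scale $h_*$.

**Theorem 4.2.** *Let $\epsilon\ge0$, suppose $\max\{h_*,\epsilon\}$ is admissible, and put*
$$\mathcal E_\epsilon=\min\Big\{M^{4/5}m^{1/5}\Big(\frac{d\log n}{n}\Big)^{3/5},\ \frac{md\log n}{n\epsilon^2}\Big\}.$$
*Some estimator based on $x_1,\dots,x_n$ satisfies $\|\tilde s-s^*_\epsilon\|_{p_\epsilon}^2\le C\mathcal E_\epsilon$ with probability at least $1-1/n$, for every $p\in\mathcal P(m,M)$. Conversely, every estimator has squared error at least $c\,\mathcal E_\epsilon$ with probability at least $1/2$, for some $p\in\mathcal P(m,M)$.*

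*Proof.* See Appendices B.3 and D.2. ∎

## 5 Conclusion and Future Work

We found the minimax error for learning a two-layer ReLU score of limited width and showed that score matching with weight decay attains it. A single scale $h_*$ determines the error, the appropriate weight decay, and the noise level at which estimation becomes easier.

The results concern global minimizers. At these widths the convex reformulation of [2] is not guaranteed to be exact, and we give no efficient algorithm. For $\epsilon>n^{-1/5}$ our upper bound uses plug-in estimators, and we do not show that minimizers of (4) attain it. We also do not claim that Corollary 3.5 is optimal for sampling. These questions, and the exact dependence on depth, remain open.

# Appendix

## A More on Prior Work

Shallow networks trained by denoising at positive noise levels are analyzed in [10, 11]. The work [12] separates distribution learning from score learning through a high-dimensional construction. Our separation already occurs for four neurons in one dimension.

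Hidden bumps are the classical hard instances for spatially inhomogeneous smoothness classes [13], and packings of ridge functions appear in [14]. We combine these ideas in a packing of thin slabs whose constants are independent of the dimension.

The smoothing operator in our upper bound is the transition kernel of the proximal sampler [15]. We use it because it preserves $p$, which avoids a dimension-dependent change of measure. The variance identity in Lemma B.1 is a second-order Stein formula; see [16] for the Gaussian case.

We use the following standard facts [17]. If $Q$ is $a$-strongly log-concave, then $\operatorname{Var}_Qf\le a^{-1}\mathbb E_Q|\nabla f|^2$, and
$$aW_2^2(P,Q)\le2\,\mathrm{KL}(P\|Q)\le a^{-1}\,\mathbb E_P|\nabla\log(dP/dQ)|^2.\tag{5}$$

## B Proofs in Section 3.2

### B.1 Technical Lemmas

Let Assumption 3.1 hold. The biases are not penalized, so we may translate the data and assume $\mathbb EX=0$. Write $P_n$ for the empirical mean, $\|f\|_n^2=P_n|f|^2$, and
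$$\mathcal Af=\operatorname{div}f+s^*\cdot f.$$
The sub-exponential and sub-Gaussian norms are denoted by $\|\cdot\|_{\psi_1}$ and $\|\cdot\|_{\psi_2}$.

We use Bernstein's inequality [18] in the following form. If $\mathbb E|\xi|^q\le q!\,vb^{q-2}$ for all integers $q\ge2$, and $u\ge1$, then with probability at least $1-2e^{-u}$,
$$|P_n\xi-\mathbb E\xi|\le C\big(\sqrt{vu/n}+bu/n\big).\tag{6}$$
If $\|\xi\|_{\psi_1}\le C$, splitting the moments at $|\xi|=C'\log n$ allows $v=C(\mathbb E\xi^2+1/n)$ and $b=C\log n$. In that case
$$|P_n\xi-\mathbb E\xi|\le C\big(\sqrt{u\,\mathbb E\xi^2/n}+u\log n/n\big).\tag{7}$$

**Lemma B.1.** *For every unit vector $w$, we have $\|w\cdot s^*(X)\|_{\psi_2}\le C$, and the density of $w\cdot X$ is at most $C$. Every Lipschitz field $f$ satisfies $\mathbb E\mathcal Af=0$. If $f$ is also smooth, then*
$$\mathbb E(\mathcal Af)^2\le\mathbb E|\nabla f|_F^2+K\|f\|^2.$$

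*Proof.* Integrating $p(x+tw)\ge p(x)e^{tw\cdot s^*(x)-Kt^2/2}$ gives $\mathbb Ee^{tw\cdot s^*}\le e^{Kt^2/2}$. The derivative of the density of $w\cdot X$ has $L^1$ norm at most $\mathbb E|w\cdot s^*|$, so that density is bounded.

For compactly supported fields, integration by parts gives $\mathbb E\mathcal Af=0$ and, in the smooth case,
$$\mathbb E(\mathcal Af)^2=-\mathbb E[f\cdot\nabla\mathcal Af]=\mathbb E\operatorname{tr}\big((\nabla f)^2\big)-\mathbb E[f^\top(\nabla s^*)f].$$
A cutoff extends these identities to Lipschitz fields, since $p$ has all moments. ∎

Fix $0<h\le(2K)^{-1/2}$. Let $Y=X+hZ$ with $Z\sim\gamma$ independent of $X$, and let $X'$ be a conditionally independent copy of $X$ given $Y$. Define
$$Tf(x)=\mathbb E[f(X')\mid X=x].$$
The pairs $(X,Y)$ and $(X',Y)$ have the same law. Hence $T$ fixes constants and does not increase the $L^2(p)$ or $\psi_2$ norm.

For a unit vector $w$, put $\phi_{w,t}(x)=(w\cdot x-t)_+-(-t)_+$. Note that $|\phi_{w,t}(x)|\le|w\cdot x|$.

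**Lemma B.2.** *Every Lipschitz field $f$ satisfies $\mathbb E(\mathcal ATf)^2\le2\|f\|^2/h^2$. For $\phi=\phi_{w,t}$ and every unit vector $a$,*
$$|\nabla T\phi|\le2,\qquad \mathbb E\big|\mathcal A\big(a(\phi-T\phi)\big)\big|^q\le q!\,C^qh\quad(q\ge2).$$

*Proof.* First take a scalar Lipschitz function $f$. Put $g(y)=\mathbb E[f(X)\mid Y=y]$, so that $Tf(x)=\mathbb Eg(x+hZ)$. Differentiating the posterior and integrating by parts gives
$$\nabla g(y)=h^{-2}\operatorname{Cov}(f,X\mid y)=\mathbb E[\nabla f\mid y]+\operatorname{Cov}(f,s^*\mid y).$$
The posterior is $(2h^2)^{-1}$-strongly log-concave. By the Poincaré inequality, the last vector has length at most $2Kh^2\operatorname{Lip}(f)$. Thus $Tf$ is smooth and Lipschitz, and
$$\big|\nabla Tf(x)-\mathbb E[\nabla f(X')\mid X=x]\big|\le2Kh^2\operatorname{Lip}(f).\tag{8}$$

We also have $\nabla Tf(x)=h^{-1}\mathbb E[Zg(x+hZ)]$. Bessel's inequality gives $\mathbb E|\nabla Tf|^2\le h^{-2}\mathbb Eg(Y)^2\le h^{-2}\|f\|^2$. Summing over the coordinates of a field and applying Lemma B.1 proves the first claim.

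Now put $\chi=\phi-T\phi$. By (8), $|\nabla T\phi|\le2$ and $|\nabla\chi|\le2$. The probability that $t$ lies between $w\cdot X$ and $w\cdot Y$ is at most $\mathbb P(|w\cdot X-t|\le h|w\cdot Z|)\le Ch$. The same holds with $X'$ in place of $X$. Therefore
$$\mathbb E|\nabla\chi|^2\le2\,\mathbb P\big(\nabla\phi(X)\ne\nabla\phi(X')\big)+Ch^4\le Ch.$$
Both $w\cdot(X-Y)$ and $w\cdot(X'-Y)$ have law $N(0,h^2)$, so $\|\chi(X)\|_{\psi_2}\le Ch$.

In $\mathcal A(a\chi)=a\cdot\nabla\chi+(a\cdot s^*)\chi$, the first term is bounded by $2$ and has second moment at most $Ch$. The second has $\psi_1$ norm at most $Ch$. The moment bound follows. ∎

The difference of two width-$m$ networks can be written as
$$f=f(0)+\sum_{j=1}^{2m}\alpha_ja_j\phi_{w_j,t_j},\qquad |a_j|=|w_j|=1,\quad\alpha_j\ge0.\tag{9}$$
For such a representation put $R=\sum_j\alpha_j$ and $B=|f(0)|+R$. Then $\||f(X)|\|_{\psi_2}\le CB$ and $B\le\|f\|+CR$. Set
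$$\tau=\frac{m\ell\log n}{n}.$$

**Lemma B.3.** *Let $m,d\le n$ and $n\ge C$. With probability at least $1-n^{-10}$, every $f$ of the form (9) satisfies*
$$|P_n\mathcal Af|\le C\Big(R\sqrt{\frac{h\ell}n}+\frac{\|f\|}h\sqrt{\frac{m\ell}n}+B\tau\Big),\tag{10}$$
$$\big|\|f\|_n^2-\|f\|^2\big|\le\tfrac14\|f\|^2+CB^2\tau.\tag{11}$$

*Proof.* By homogeneity, assume $B=1$. Outside an event of probability $Cne^{-cn}$, all $|x_i|$ and $|s^*(x_i)|$ are at most $n$.

*Step 1: rounding.* Clip each $t_j$ to $[-2n,2n]$. This changes nothing on the sample, and changes $f$ by at most $Cn^{-3}$ in $L^2(p)$. Round $a_j,w_j,t_j,f(0)$ to fixed $n^{-4}$-nets of their ranges. Round each $\alpha_j$ down to a multiple of $n^{-5}$, and call the resulting network $f_0$.

There are at most $e^{C\ell}$ rounded triples $(a,w,t)$ and at most $e^{Cm\ell}$ networks $f_0$. Moreover,
$$\|f-f_0\|+\max_i|f(x_i)-f_0(x_i)|\le Cn^{-3}.$$
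Rounding can change the derivative of a ReLU at $x_i$ only if $|w\cdot x_i-t|\le2n^{-3}$ for the rounded pair $(w,t)$. Each such slab has probability at most $Cn^{-3}$. By (6) and a union bound, each contains at most $C\ell$ samples. Hence $|P_n\mathcal A(f-f_0)|\le C\ell/n$, and it suffices to treat $f_0$.

*Step 2: the part near the kinks.* Apply Lemma B.2 and (6) with $u=C\ell$ to every rounded triple. Summing over the neurons of $f_0$ gives
$$|P_n\mathcal A(f_0-Tf_0)|\le CR\big(\sqrt{h\ell/n}+\ell/n\big).$$

*Step 3: the smoothed part.* The variable $\mathcal ATf_0$ is centered and has second moment at most $2\|f_0\|^2/h^2$. Its $\psi_1$ norm is at most $C$. Indeed, $|\operatorname{div}Tf_0|\le2$, and $f_0(0)\cdot s^*$ and each product $(a_j\cdot s^*)T\phi_{w_j,t_j}$ have bounded $\psi_1$ norm. Applying (7) with $u=Cm\ell$ to every $f_0$ completes the proof of (10).

*Step 4: the quadratic term.* The variable $\xi=|f_0|^2$ has $\psi_1$ norm at most $C$. Truncation gives $\mathbb E\xi^2\le C\|f_0\|^2\log n+C/n$. With $u=Cm\ell$, inequality (7) bounds its deviation by
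$$C(\|f_0\|\sqrt\tau+\tau)\le\tfrac14\|f_0\|^2+C\tau.$$
This proves (11). Large enough constants in the choices of $u$ give the stated probability. ∎

### B.2 Proof of Theorem 3.2 and Theorem 3.3(i)

Put $\lambda=\beta/n$. Condition (3) says that
$$C_0\tau\le\lambda\le\sqrt{\ell/n},\qquad C_0\tau\Xi\le\lambda^2.$$
It implies $m,d\le n$, $n\ge C_0$, $\tau\le1/C_0$ and $\Lambda\ge m\ell/n\ge\tau^2$.

Apply Lemma B.3 with $h=c_1\beta^2/(n\ell)$. Then $\sqrt{h\ell/n}=\sqrt{c_1}\,\lambda$ and $m\ell/(nh^2)=\Lambda/c_1^2$. Choose $c_1$ small and then $C_0$ large. Using $B\le\|f\|+CR$, we obtain
$$|P_n\mathcal Af|\le\tfrac14\lambda R+C\sqrt\Lambda\,\|f\|,\qquad \big|\|f\|_n^2-\|f\|^2\big|\le\tfrac12\|f\|^2+C\tau R^2.\tag{12}$$
Since $\tau\Lambda\le\lambda^2/C_0$, these combine to give
$$|P_n\mathcal Af|\le\tfrac12\lambda R+C\sqrt\Lambda\,\|f\|_n.\tag{13}$$

Let $J$ be objective (2) divided by $n$. Its penalty is at least $\lambda R(\theta)$, with equality after rescaling each neuron. Rescale $\theta^\circ$ in this way. Put $e=s^\circ-s^*$, and for any $\theta$ put $f=s_\theta-s^\circ$, so that $R=R(\theta)+R(\theta^\circ)$. By (13),
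$$\begin{aligned}
J(\theta)-J(\theta^\circ)&\ge\tfrac12\|f\|_n^2+P_n(f\cdot e)+P_n\mathcal Af+\lambda R(\theta)-\lambda R(\theta^\circ)\\
&\ge\tfrac14\|f\|_n^2+\tfrac12\lambda R(\theta)-\tfrac32\lambda R(\theta^\circ)-2\|e\|_n^2-C\Lambda.
\end{aligned}$$
In particular, $J$ is bounded below.

By Markov's inequality, $\|e\|_n^2\le\|e\|^2/\delta$ with probability at least $1-\delta$. For a minimizer, the left side above is at most $1/n\le\Lambda$. This gives the claimed bound on $R(\hat\theta)$, as well as $\|f\|_n^2+\lambda R\le C\Xi$. By (12),
$$\|f\|^2\le C\Xi+C\tau\Xi^2/\lambda^2\le C\Xi.$$
Theorem 3.2 follows from the triangle inequality. The only property of $\hat\theta$ that we used is $J(\hat\theta)\le J(\theta^\circ)+1/n$.

For Theorem 3.3(i), take $s^\circ=s^*$ and $\delta=1/(2n)$. The chosen $\beta$ satisfies
$$\lambda M=C_1\mathcal E_*,\qquad \frac\Lambda\lambda=\frac M{C_1^5},\qquad \frac{\beta^2}{n\ell}=C_1^2h_*,\qquad \frac\beta{m\ell}=\frac{C_1}{Mh_*^2}.$$
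Thus $n\Xi\le\beta$, and (3) follows from $h_*\le n^{-\eta}$. Both conclusions hold once $C_1$ is large. ∎

### B.3 Proof of the Lower Bounds

Let $h$ be admissible, let $1\le k\le m$, and fix an integer $\nu\ge0$ depending only on $\eta$. The B-spline
$$\Theta(u)=\frac1{(\nu+2)!}\sum_{i=0}^{\nu+3}(-1)^i\binom{\nu+3}i(u-i)_+^{\nu+2}$$
is supported on $[0,\nu+3]$. An *atom* is a function
$$g(x)=h^2\,\Theta^{(\nu)}\big((w\cdot x-t)/h\big),\qquad |w|=1,\quad[t,t+(\nu+3)h]\subset[0,1].$$
Its gradient is a ReLU network with $\nu+4$ neurons and $R=2^{\nu+3}$. Also $\|g\|_\gamma^2\le Ch^5$ and $\|\nabla g\|_\gamma^2\le Ch^3$.

For $0\le\epsilon\le h$, put $\rho=(1+\epsilon^2)^{-1/2}$ and $Uf(x)=\mathbb Ef(\rho x+\sqrt{1-\rho^2}\,Z)$. This operator multiplies Hermite polynomials of degree $j$ by $\rho^j$. It is the identity when $\epsilon=0$.

**Lemma B.4.** *There are $k$ disjoint blocks of $Q=\lfloor e^{\eta^2\ell/2}\rfloor$ atoms each, such that every combination $D=\sum_gc_gg$ of at most $2k$ of these atoms satisfies*
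$$\|U\nabla D\|_\gamma^2\ge ch^3\sum_gc_g^2.$$
*If $\nu\ge2/\eta^2$, then also $\|\nabla D\|_\gamma^2\le Ch^3\sum_gc_g^2$.*

*Proof.* Put $\zeta=h^{1-\eta/2}$. Take a maximal set of unit vectors with $|w\pm w'|\ge\zeta$ for distinct members. A spherical cap of radius $\zeta$ has normalized measure at most $\zeta^{d-1}/2$, so the set has at least $\zeta^{-(d-1)}$ members.

For each direction, use $\lfloor1/((\nu+3)h)\rfloor$ offsets whose intervals have disjoint interiors. This gives at least $h^{-(1-\eta/2)d}\ge kQ$ atoms, from which we form the blocks.

Group the terms of $D$ by direction, writing $D(x)=\sum_wD_w(w\cdot x)$. The bumps in each $D_w$ have disjoint supports in $[0,1]$, where the Gaussian density is bounded above and below. Hence
$$\|D_w\|_\gamma\le Ch\|D_w'\|_\gamma,\qquad\|D_w''\|_\gamma\le\frac Ch\|D_w'\|_\gamma,\qquad\sum_w\|D_w'\|_\gamma^2\asymp h^3\sum_gc_g^2.\tag{14}$$

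Let $\hat D_w(j)$ be the orthonormal Hermite coefficients of $D_w$. The degree-$j$ part of $D$ has squared norm
$$E_j=\sum_{w,w'}\hat D_w(j)\hat D_{w'}(j)(w\cdot w')^j.$$
Put $N=h^{-2+\eta/2}$. For $j>N$ and $w\ne w'$,
$$|w\cdot w'|^j\le e^{-N\zeta^2/2}\le\exp(-n^{\eta^2/2}/2)\le\frac1{4k}.$$
At most $2k$ directions occur. So for $j>N$, the quantity $E_j$ lies between $\frac12$ and $\frac32$ times $\sum_w\hat D_w(j)^2$. Consequently,
$$\|U\nabla D\|_\gamma^2=\sum_{j\ge1}j\rho^{2j-2}E_j\ge\frac12\sum_w\big(\|UD_w'\|_\gamma^2-N\|D_w\|_\gamma^2\big).$$
Jensen's inequality, applied to the Hermite expansion of $D_w'$, gives
$$\frac{\|UD_w'\|_\gamma^2}{\|D_w'\|_\gamma^2}\ge\rho^{2\|D_w''\|_\gamma^2/\|D_w'\|_\gamma^2}\ge(1+h^2)^{-C/h^2}\ge c.$$
Since $Nh^2\le n^{-\eta^2/2}$, the lower bound follows from (14).

For the upper bound, the degrees above $N$ contribute at most $\frac32\sum_w\|D_w'\|_\gamma^2$. The profile of each atom is the $\nu$-th derivative of a function of squared norm at most $Ch^{2\nu+5}$. Therefore
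$$\sum_{j\le N}j\,\hat g(j)^2\le C(N+\nu)^{\nu+1}h^{2\nu+5}\le Ch^3/n.$$
By Cauchy–Schwarz and $k\le n$, the degrees up to $N$ contribute at most $Ch^3\sum_gc_g^2$. ∎

**Proof of Theorem 3.3(ii) and of the lower bound in Theorem 4.2.** Theorem 3.3(ii) is the case $\epsilon=0$. For a small constant $c_2$, take
$$h=\max\{h_*,\epsilon\},\qquad\nu=0,\qquad k=\lfloor m/4\rfloor,\qquad\alpha^2=\frac{c_2\ell}{nh^5}.$$

*Hypotheses.* A word selects one atom from each block. At most $2^kQ^{k/2}$ words differ from a given word in at most $k/2$ blocks. Greedy selection thus yields a set $\mathcal C$ of words that differ pairwise in more than $k/2$ blocks, with
$$\log|\mathcal C|\ge\tfrac k2\log(Q/4)\ge\eta^2k\ell/8.$$
For each word $(g_1,\dots,g_k)\in\mathcal C$, put $G=\alpha\sum_j\pm g_j$, with signs chosen so that
$$\|G\|_\gamma^2+h^2\|\nabla G\|_\gamma^2\le Ck\alpha^2h^5.\tag{15}$$
Such signs exist because independent random signs satisfy (15) on average.

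Let $p_G\propto\gamma e^G$. Its score $-x+\nabla G$ has $4k\le m$ neurons. Since $h\ge h_*$, its weight norm is $8k\alpha\le2\sqrt{c_2}\,M\le M$. Also $|G|\le h^2$ and $|\nabla G|\le h$. Thus $p_G\in\mathcal P(m,M)$, and
$$n\,\mathrm{KL}(p_G\|\gamma)\le n\,\frac{\operatorname{Var}_\gamma e^G}{(\mathbb E_\gamma e^G)^2}\le Cn\|G\|_\gamma^2\le Cc_2k\ell.$$
For small $c_2$, Fano's inequality shows that every procedure for identifying the word errs with probability at least $1/2$ under some $p_G$.

*Separation.* The noised score of $p_G$ at $y$ equals
$$-\rho^2y+\rho^2S_G(\rho y),\qquad S_G=\frac{U(e^G\nabla G)}{Ue^G}.$$
Since $|G|\le h^2$, we have $|S_G-U\nabla G|\le Ch^2\,U|\nabla G|$. For distinct words, Lemma B.4 and (15) give
$$\|S_G-S_{G'}\|_\gamma\ge(c-Ch^2)\sqrt{k\alpha^2h^3}\ge c'\sqrt{\frac{m\ell}{nh^2}}=c'\sqrt{\mathcal E_\epsilon}.$$
Under every $p_G$, the law of $\rho(X+\epsilon Z)$ has density between $1/2$ and $2$ relative to $\gamma$. An estimator with squared error below $c''\mathcal E_\epsilon$ would therefore identify the word, by choosing the nearest candidate score. This proves both lower bounds. ∎

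### B.4 A Lower Bound for Logarithmic Depth

Let $d=1$ and $h=2^{-L}$. Let $z$ be the nonnegative sawtooth on $[0,1]$ with period $2h$ and slopes $\pm1$, extended by zero. It is a ReLU network of constant width and depth $O(L)$ [19].

Put $G(x)=\frac14\int_{x-h}^xz$. Then $G'$ is also such a network and is $\frac12$-Lipschitz, with $\|G'\|_\gamma^2\ge ch^2$. Since $|G|\le h^2$, the density $p_G\propto\gamma e^G$ has $\mathrm{KL}(p_G\|\gamma)\le Ch^4$. Take $h^4$ to be a small multiple of $1/n$. Le Cam's two-point argument gives squared error at least $cn^{-1/2}$ with probability at least $1/4$, under $\gamma$ or under $p_G$. ∎

## C Proofs in Section 3.3

### C.1 Proof of Theorem 3.4

The upper bound is Theorem 3.2 with $\theta^\circ=0$. For the lower bound, we construct a network that fits the sampling noise.

Put $h=C_2\beta^2/(n\ell)$, with $C_2\ge1$ chosen below. For large $n$ this scale is admissible with $\eta/2$ in place of $\eta$, and we apply Lemma B.4 with that parameter. Condition (3) gives $nh\ge\ell\log^2n$ and $m\tau\le h^3$.

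Take $\nu=\lceil8/\eta^2\rceil$ and $k=\lfloor m/(\nu+4)\rfloor$. If this gives $k=0$, take $\nu=0$ and $k=1$ instead. In either case $k\ge cm$. Also, every signed sum $D$ of at most $k$ atoms satisfies $\|\nabla D\|_\gamma^2\le Ckh^3$.

*Large fluctuations in each block.* The variables $\xi_g=\mathcal A\nabla g=\Delta g-x\cdot\nabla g$ are centered and bounded by $C$, with variance at most $Ch$. For $D=g-g'$ with $g\ne g'$, integration by parts gives
$$\|\xi_g-\xi_{g'}\|_\gamma\|D\|_\gamma\ge\|\nabla D\|_\gamma^2\ge ch^3.$$
Hence $\|\xi_g-\xi_{g'}\|_\gamma^2\ge ch$. By a Chernoff bound, the vectors $(\xi_g(x_i))_{i\le n}$ in a given block are pairwise $c\sqrt{nh}$ apart with probability at least $1-Q^2e^{-cnh}\ge1/2$.

We use Sudakov minoration for random signs [20]. If $Q$ vectors are pairwise at least $a$ apart and have entries bounded by $b$, their expected maximal inner product with a random sign vector is at least $c\min\{a\sqrt{\log Q},a^2/b\}$. With desymmetrization, this gives
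$$\mathbb EF\ge c\sqrt{nh\ell},\qquad F=\max_{g\text{ in the block}}\Big|\sum_i\xi_g(x_i)\Big|.$$
The variance bound for bounded empirical processes [18, Chapter 11] gives $\operatorname{Var}F\le C(nh+\mathbb EF)$. So $F\ge\frac12\mathbb EF$ with probability at least $1-C/\ell$. By Markov's inequality, with probability at least $1-C/\ell$ this holds for some number $k'\ge k/2$ of the blocks.

*A competitor.* Choose a maximizing atom in each of these blocks. Let $f=\alpha\sum\pm\nabla g$, with each sign opposite to that of $P_n\xi_g$. The constants above do not depend on $C_2$, and $\sqrt{h\ell/n}=\sqrt{C_2}\,\lambda$. For large $C_2$,
$$P_n\mathcal Af+\lambda R\le\alpha k'\lambda\big(2^{\nu+3}-c\sqrt{C_2}\big)\le-\alpha k\lambda.$$
By (12), $\|f\|_n^2\le C\alpha^2(kh^3+k^2\tau)\le C\alpha^2kh^3$. Take $\alpha=c\lambda/h^3$ with $c$ small. After rescaling its neurons, the network $-x+f$ shows that
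$$\inf J-J(0)\le-ck\lambda^2/h^3\le-c'\Lambda.$$

On the other hand, (12) gives $J(\theta)-J(0)\ge-C\sqrt\Lambda\,\|s_\theta-s^*\|$ for every $\theta$. The optimization tolerance is $1/n\le\Lambda/\ell$. Every minimizer therefore has $\|\hat s-s^*\|\ge c\sqrt\Lambda$. ∎

### C.2 Proof of Corollary 3.5

Since $R(\hat\theta)\le1/2$, we have $(\hat s(x)-\hat s(y))\cdot(x-y)\le-\frac12|x-y|^2$. Let $X_t^*$ solve (1) with drift $s^*$, initial law $p$, and the same Brownian motion. Then
$$|X_t-X_t^*|\le e^{-t/2}|X_0-X_0^*|+\int_0^te^{-(t-u)/2}\,|(\hat s-s^*)(X_u^*)|\,du.$$
Couple the initial points optimally, take $L^2$ norms, and use $X_u^*\sim p$. ∎

## D Proofs in Section 4

### D.1 Proof of Theorem 4.1

By Gaussian integration by parts, (4) equals $n\bar P_n[\frac12|s_\theta|^2+\operatorname{div}s_\theta]$ plus a constant. Here $\bar P_n$ is the empirical measure convolved with $N(0,\epsilon^2I)$.

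Draw independent $z_i\sim\gamma$ and apply Lemma B.3 to $y_i=x_i+\epsilon z_i\sim p_\epsilon$. Let $\Gamma\ge0$ be the largest violation of (10) or (11) over all $f$ with $B=1$. It vanishes with probability at least $1-n^{-10}$, and it always satisfies
$$\Gamma\le\frac Cn\sum_i\big(1+|y_i|^2+|s_\epsilon^*(y_i)|^2\big).$$
Cauchy–Schwarz gives $\mathbb E\Gamma\le Cdn^{-5}$. Thus $\mathbb E[\Gamma\mid x_1,\dots,x_n]\le1/n$ with probability at least $1-n^{-2}$. On this event, Jensen's inequality gives (10) and (11) for $\bar P_n$, with larger constants. The argument of Appendix B.2 now applies and proves the first claim.

For the second claim, write $s^*=-x+f^*$ and $Y=X+\epsilon Z$. Tweedie's identities are
$$s^*_\epsilon(y)=\mathbb E[s^*(X)\mid y]=\frac{\mathbb E[X\mid y]-y}{\epsilon^2}.$$
By the Cramér–Rao and Poincaré inequalities, the posterior covariance lies between $(\epsilon^{-2}+\frac32)^{-1}I$ and $\epsilon^2I$. Hence $s^*_\epsilon$ is $\frac32$-Lipschitz, and $p_\epsilon$ satisfies Assumption 3.1 with an absolute $K$. The identities also give
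$$(1+\epsilon^2)s^*_\epsilon(y)=-y+\mathbb E[f^*(X)\mid y].$$

Take $s^\circ=s^*/(1+\epsilon^2)$. For a neuron $\phi=\phi_{w,t}$,
$$\phi(X)-\phi(Y)=\mathbf 1\{w\cdot Y>t\}\,w\cdot(X-Y)+r,\qquad|r|\le\epsilon|w\cdot Z|\,\mathbf 1\{|w\cdot X-t|\le\epsilon|w\cdot Z|\}.$$
The conditional mean of the first term given $Y$ has $L^2$ norm at most $C\epsilon^2$, and $\mathbb Er^2\le C\epsilon^3$. Summing over neurons gives $\|s^\circ-s^*_\epsilon\|_{p_\epsilon}^2\le CM^2\epsilon^3$. With $\delta=\ell^{-3/5}$ we get $\Xi\le C\mathcal E_*$, and (3) holds as in Appendix B.2. ∎

### D.2 Proof of the Upper Bound in Theorem 4.2

The case $\epsilon=0$ is Theorem 3.3. For $\epsilon>0$, we select a density $q\in\mathcal P(m,M)$ and output its noised score.

Let $P_y,Q_y$ be the posteriors of $X$ given $X+\epsilon Z=y$ under $p$ and $q$. Both are $\epsilon^{-2}$-strongly log-concave. Let $\Delta(y)$ be the difference of their means, so that the noised scores differ by $\Delta(y)/\epsilon^2$. By (5),
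$$|\Delta(y)|^2/\epsilon^4\le\mathbb E_{P_y}|\nabla\log q-s^*|^2.\tag{16}$$

**Case $\epsilon\le h_*$.** Minimize (2), with the choices of Theorem 3.3, over the networks that are scores of members of $\mathcal P(m,M)$. The true score is a competitor, so Appendix B.2 gives $\|\nabla\log q-s^*\|^2\le C\mathcal E_*$. Integrating (16) finishes this case.

**Case $\epsilon>h_*$.** We first estimate the density in the Hellinger distance $H(p,q)=(\int(\sqrt p-\sqrt q)^2)^{1/2}$.

The identity $\mathbb Es^*=0$ gives $|\mathbb EX|\le1+M(|\mathbb EX|+C)$, so the means in $\mathcal P(m,M)$ are bounded. The rounding in Lemma B.3 therefore applies to $(s^*+x)/2$ without centering. By (5), two densities with the same rounding are within Hellinger distance $1/n$. Thus $\mathcal P(m,M)$ contains a $1/n$-net $\mathcal N$ with $\log|\mathcal N|\le Cm\ell$.

Given such a net, selection by pairwise tests [21] returns $q\in\mathcal N$ satisfying, with probability at least $1-1/n$,
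$$H^2(p,q)\le C\,\frac{\log|\mathcal N|+\log n}n\le C\,\frac{m\ell}n.\tag{17}$$
This is the density estimation rate mentioned in the introduction.

Write $H_y=H(P_y,Q_y)$ and let $Y\sim p_\epsilon$. The triangle inequality for joint laws gives
$$(\mathbb EH_Y^2)^{1/2}\le H(p,q)+H(p_\epsilon,q_\epsilon)\le2H(p,q).$$
Both posterior covariances are at most $\epsilon^2I$. Cauchy–Schwarz in the direction of $\Delta(y)$ therefore gives
$$|\Delta(y)|^2\le H_y^2\big(4\epsilon^2+2|\Delta(y)|^2\big).$$
Hence $|\Delta(y)|^2\le8\epsilon^2H_y^2$ whenever $H_y\le1/2$.

By (17) and Markov's inequality, the event $\{H_Y>1/2\}$ has probability at most $Cm\ell/n$. On this event we use (16). The variable $|\nabla\log q-s^*|(X)$ has bounded $\psi_2$ norm, so truncating its square at $C\log n$ gives
$$\mathbb E\,\frac{|\Delta(Y)|^2}{\epsilon^4}\le C\,\frac{m\ell}{n\epsilon^2}+C\,\frac{m\ell\log n}n\le C\,\frac{m\ell}{n\epsilon^2}.$$
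The last step uses $\epsilon\le n^{-\eta}$. ∎
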